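\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\langle M\rangle}
\newcommand{\oW}{\overline{W}}
\newcommand{\ow}{\overline{w}}
\newcommand{\ind}{\mathbf{1}}

\title[Self-normalized martingales with a data-driven weight]{Concentration inequalities for self-normalized martingales with a data-driven weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The inequality of Bercu and Touati controls a real martingale by a weighted sum of its two quadratic variations, with a weight fixed in advance. We prove that the weight can be chosen after observing the path, at the cost of an absolute constant. We then identify the smallest homogeneous function of the two variations that preserves the Gaussian exponent. It is a harmonic mean, and the corresponding worst-case tail has exact order $z(\log z)^{-1/2}e^{-z^2/2}$. Our upper bounds are uniform in time and hold in Hilbert and $2$-smooth Banach spaces with no dimensional factor.
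\end{abstract}
\maketitle

\section{Introduction}

Consider a martingale $(M_n)$ for a filtration $(\cF_n)$, with $M_0=0$ and increments $\Delta M_n$. It takes its values in a separable Banach space which is $(2,D)$-smooth for some $D\geq1$, meaning that
$$\|f+g\|^2+\|f-g\|^2\leq 2\|f\|^2+2D^2\|g\|^2$$
for all $f,g$. One can take $D=1$ for the real line and for Hilbert spaces. Our only assumption is that the total and predictable quadratic variations
$$[M]_n=\sum_{k=1}^n\|\Delta M_k\|^2\qquad\text{and}\qquad \cM_n=\sum_{k=1}^n\dE\bigl[\|\Delta M_k\|^2\,|\,\cF_{k-1}\bigr]$$
are almost surely finite.

For real martingales, B. Bercu and A. Touati \cite{BT08} obtained a Gaussian tail bound in terms of $[M]_n+\cM_n$, and Delyon \cite{Del} obtained one in terms of $([M]_n+2\cM_n)/3$, see also \cite{BDR}. B. Bercu and T. Touati \cite[Theorem 2.1]{BT19} improved the first result and extended the second. They showed that for each $a>1/8$ and all $x,y>0$,
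\begin{equation}\label{BT}
\dP\bigl(|M_n|\geq x,\ aS_n(a)\leq y\bigr)\leq 2\exp\Bigl(-\frac{x^2}{2y}\Bigr),
\end{equation}
where
$$S_n(a)=[M]_n+c(a)\cM_n,\qquad c(a)=\frac{2(1-2a+2\sqrt{a(a+1)})}{8a-1}.$$
The best value of $a$ depends on the random ratio $[M]_n/\cM_n$, whereas \eqref{BT} requires a deterministic $a$. We shall remove this restriction by replacing $aS_n(a)$ with
$$\oW_n=\inf_{a>1/8}aS_n(a).$$
We shall then go below $\oW_n$. For $u\geq0$ and $v>0$, let
\begin{equation}\label{DEFW}
W(u,v)=\Bigl(\int_0^1\frac{2(1-s)\,ds}{su+(1-s)v}\Bigr)^{-1}=\frac{(u-v)^2}{2\bigl(u\log(u/v)-u+v\bigr)},
\end{equation}
where the last expression is read as $v$ if $u=v$. Put $W(u,0)=0$ and $W_n=W([M]_n,\cM_n)$. Delyon's normalization $(u+2v)/3$ is the arithmetic mean of $su+(1-s)v$ for the density $2(1-s)$, and $W$ is the harmonic mean for the same density. We will see that
\begin{equation}\label{ORDER}
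W_n\leq \oW_n\leq aS_n(a)\qquad\text{for all }a>1/8.
\end{equation}
Our main theorem determines the worst-case tail under the constraint $W_n\leq y$, up to absolute constants. The Gaussian exponent of \eqref{BT} is preserved, and no smaller continuous homogeneous normalization has this property.

Several other extensions are known. Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS} give time-uniform and matrix versions of Delyon's inequality, with a fixed weight. The bounds of \cite{FGL,RMT,Zha} use further information on the increments, such as truncated variations or higher-order terms. For vector martingales with bounded increments, we refer to Pinelis \cite{Pin} and, for an operator normalization, to Janz \cite{Jan}. Without boundedness, Rakhlin and Sridharan \cite[Theorem 1]{RS} normalize a recentred version of $\|M_n\|$ by means of $[M]_n+\cM_n$ and obtain the tail $\sqrt2e^{-z^2/16}$. To the best of our knowledge, the normalization \eqref{DEFW} and the exact cost of a data-driven weight are new, even on the real line.

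Section \ref{S-MR} states the results and Section \ref{S-SA} applies them to confidence sets. The lemmas are proved in Appendix A and the theorems in Appendix B.

\section{Main results}\label{S-MR}

Throughout, $x$ and $y$ are positive numbers and
$$z=\frac{x}{D\sqrt y}.$$
The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. We first show that the infimum over $a$ can be moved inside the probability in \eqref{BT}.

\begin{thm}\label{T-INF}
For all $x,y>0$,
\begin{equation}\label{INF}
\dP\Bigl(\exists n:\ \|M_n\|\geq x,\ \inf_{a>1/8}aS_n(a)\leq y\Bigr)\leq C\exp\Bigl(-\frac{z^2}{2}\Bigr).
\end{equation}
\end{thm}

Our main result concerns the smaller normalization $W_n$.

\begin{thm}\label{T-MAIN}
Whenever $z\geq2$,
\begin{equation}\label{UP}
\dP\bigl(\exists n:\ \|M_n\|\geq x,\ W_n\leq y\bigr)\leq \frac{Cz}{\sqrt{\log z}}\exp\Bigl(-\frac{z^2}{2}\Bigr).
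\end{equation}
Conversely, whenever $z=x/\sqrt y\geq2$, there exist a square integrable real martingale and an integer $n$ such that
\begin{equation}\label{LOW}
\dP\bigl(M_n\geq x,\ W_n\leq y\bigr)\geq \frac{\kappa z}{\sqrt{\log z}}\exp\Bigl(-\frac{z^2}{2}\Bigr).
\end{equation}
\end{thm}

\begin{rem}
Let $r=[M]_n/\cM_n$. By Lemma \ref{L-COMP}, the ratio $W_n/\oW_n$ is bounded away from $1$ when $r$ is bounded away from $0$ and $1$. On such paths, \eqref{UP} improves the exponent of \eqref{BT} by a fixed factor for all $a$ simultaneously. The gain is unbounded as $r\to\infty$, since $\oW_n\sim[M]_n/8$ and $W_n\sim[M]_n/(2\log r)$. Table 1 compares the normalizations.
\end{rem}

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$r$ & $0$ & $0.2$ & $1$ & $10.8$ & $31.25$ & $219.7$\\ \hline
Delyon & $0.667$ & $0.733$ & $1$ & $4.27$ & $11.08$ & $73.9$\\ \hline
$\oW_n$ & $0.5$ & $0.675$ & $1$ & $3.20$ & $6.75$ & $34.3$\\ \hline
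$W_n$ & $0.5$ & $0.669$ & $1$ & $3.02$ & $5.92$ & $24.8$\\ \hline
\end{tabular}\\[1ex]
Table 1. The three normalizations when $\cM_n=1$ and $[M]_n=r$
\end{center}

\medskip
The next result shows that $W$ cannot be lowered at any point.

\begin{thm}\label{T-MIN}
Let $F\geq0$ be continuous and positively homogeneous of degree one on $[0,\infty)\times(0,\infty)$. Let $\Pi_F(z)$ be the supremum of $\dP(M_n\geq z,\ F([M]_n,\cM_n)\leq1)$ over all $n$ and all square integrable real martingales. Then
$$\limsup_{z\to\infty}\frac{\log\Pi_F(z)}{z^2}\leq-\frac12\qquad\text{if and only if}\qquad F\geq W.$$
\end{thm}

We have not computed the constants in Theorems \ref{T-INF} and \ref{T-MAIN}, so we add two explicit inequalities. Put $w(r)=W(r,1)$ and, for $\ell\in\dR$,
\begin{equation}\label{DEFAB}
\alpha(\ell)=w'(e^\ell),\qquad \beta(\ell)=w(e^\ell)-e^\ell w'(e^\ell).
\end{equation}

\begin{thm}\label{T-EXP}
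For every $\ell\in\dR$,
\begin{equation}\label{FIX}
\dP\bigl(\exists n:\ \|M_n\|\geq x,\ \alpha(\ell)[M]_n+\beta(\ell)\cM_n\leq y\bigr)\leq 2e^{-z^2/2}.
\end{equation}
Moreover, for every $K>0$,
\begin{equation}\label{RANGE}
\dP\Bigl(\exists n:\ \|M_n\|\geq x,\ W_n\leq y,\ e^{-K}\leq\frac{[M]_n}{\cM_n}\leq e^K\Bigr)\leq 2\sqrt e\,\Bigl\lceil\frac{Kz}{\sqrt8}\Bigr\rceil e^{-z^2/2}.
\end{equation}
\end{thm}

\begin{rem}
Given $a>1/8$, choose $\ell$ with $\alpha(\ell)=a$. Lemma \ref{L-COMP} gives $\beta(\ell)\leq ac(a)$, with strict inequality unless $a=1/3$. Hence \eqref{FIX} contains \eqref{BT} and extends it to Hilbert spaces with the same factor $2$.
\end{rem}

\section{Statistical applications}\label{S-SA}

\subsection{Bounds valid at all times}

The usual peeling argument removes the deterministic level $y$.

\begin{cor}\label{C-UNIF}
For each $\gamma>0$, there is $C_\gamma\geq1$ with the following property. Given $y_0>0$ and $0<\delta<1$, let
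$$B(t)=2(1+\gamma)(t\vee y_0)\log\Bigl(\frac{C_\gamma}{\delta}\Bigl(1+\log\frac{t\vee y_0}{y_0}\Bigr)\Bigr).$$
With probability at least $1-\delta$, we have $\|M_n\|^2\leq D^2B(W_n)$ for all $n$. In particular,
$$\limsup_{n\to\infty}\frac{\|M_n\|}{\sqrt{2W_n\log\log W_n}}\leq D\qquad\text{a.s. on }\{W_n\to\infty\}.$$
\end{cor}

\begin{proof}
Let $q=(1+\gamma)^{1/3}$. For all $z>0$, the probability in \eqref{UP} is at most $C'e^{-z^2/(2q)}$, where $C'$ depends only on $\gamma$. Apply this with $y=y_0q^{j+1}$. The probability that the announced bound fails at a time when $y_0q^j\leq W_n\vee y_0<y_0q^{j+1}$ is at most $C'(\delta/C_\gamma)^q(1+j\log q)^{-q}$. The sum over $j\geq0$ is at most $\delta$ if $C_\gamma$ is large. The last assertion follows by letting $\delta$, and then $\gamma$, tend to zero.
\end{proof}

\subsection{Autoregressive process}

Suppose that $X_n=\theta X_{n-1}+\varepsilon_n$ is a real adapted process with $\dE[\varepsilon_n|\cF_{n-1}]=0$ and $\dE[\varepsilon_n^2|\cF_{n-1}]\leq\sigma^2$, where $\sigma^2$ is known. The noise may be unbounded and asymmetric, and $\theta$ is any real number. Let $\Theta_n$ be the set of all $t\in\dR$ such that
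$$\Bigl(\sum_{k=1}^nX_{k-1}(X_k-tX_{k-1})\Bigr)^2\leq B\Bigl(W\Bigl(\sum_{k=1}^nX_{k-1}^2(X_k-tX_{k-1})^2,\ \sigma^2\sum_{k=1}^nX_{k-1}^2\Bigr)\Bigr).$$

\begin{cor}
With probability at least $1-\delta$, we have $\theta\in\Theta_n$ for all $n$.
\end{cor}

\begin{proof}
Apply Corollary \ref{C-UNIF} to $M_n=\sum_{k\leq n}X_{k-1}\varepsilon_k$, and use that $B$ and $W$ are nondecreasing in each variable.
\end{proof}

\appendix
\section{Five key lemmas}

\subsection{The harmonic mean}

Write $r=e^\ell$ and $\phi(r)=r\log r-r+1$. The equality in \eqref{DEFW}, that is $\phi(r)=(r-1)^2/(2w(r))$, is Taylor's formula for $\phi$ at $1$. The same formula underlies the integral relation between relative entropy and $\chi^2$-divergence \cite{NS}.

Let $f=1/w$. Differentiating under the integral and using the Cauchy-Schwarz inequality, we get $f'<0$ and $2f'^2<ff''$. Hence $w'>0$ and $w''<0$. As $w(0)=1/2$, we have $\alpha>0$, $\beta>1/2$ and
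\begin{equation}\label{TANG}
v/2\leq W(u,v)\leq\alpha(\ell)u+\beta(\ell)v,
\end{equation}
with equality on the right when $u/v=e^\ell$. Define
$$h(\ell)=\frac{r-1}{w(r)}=\frac{2\ell}{1-e^{-\ell}}-2,\qquad \chi(\ell)=-\frac{rw''(r)}{2}>0.$$
A dot denotes differentiation in $\ell$. We have $0<\dot h<2$ and
\begin{equation}\label{ID}
h-\frac{\alpha h^2}{2}=\ell,\qquad 1+h+\frac{\beta h^2}{2}=r,\qquad \dot\alpha=-2\chi,\qquad\dot\beta=2r\chi.
\end{equation}
The first identity is the derivative of $\phi=(r-1)^2/(2w)$. The second follows from the first and from $2\phi=wh^2=(r-1)h$. Differentiating the first identity and $hw=r-1$ gives
$$1-\chi h^2=\dot h(1-\alpha h)=\dot h^2w/r.$$
As $\ell\to+\infty$, we thus have
$$h=2\ell-2+O(\ell e^{-\ell}),\qquad \alpha\sim\frac wr\sim\frac1{2\ell},\qquad 1-\chi h^2\sim\frac2\ell.$$
As $\ell\to-\infty$, we have $h\to-2$, $w\to1/2$, $\alpha\to\infty$ and $1-\chi h^2\sim2\ell^2e^\ell$. Put $\Lambda(\ell)=e^{-\ell}$ for $\ell\leq0$ and $\Lambda(\ell)=1+\ell$ for $\ell\geq0$. By continuity and positivity, the following bounds hold on all of $\dR$:
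\begin{equation}\label{EST}
\chi\leq C,\qquad \frac{\chi r}{w}\leq\frac C\Lambda,\qquad 1-\chi h^2\geq\frac\kappa\Lambda,\qquad |h|\leq C\Lambda,\qquad\alpha\geq\frac\kappa\Lambda.
\end{equation}

Our first lemma refines the pointwise inequalities of \cite{BT19,Del}.

\begin{lem}\label{L-POINT}
Fix $\ell$ and let $d(\xi)=\log(1+\xi+\beta\xi^2/2)-\xi+\alpha\xi^2/2$. Then $d\geq0$ on $\dR$. Moreover, for $|\xi|\geq|h|$,
\begin{equation}\label{DEFECT}
d(\xi)\geq\frac{\alpha\xi^2}{16}\Bigl(\frac{|\xi|-|h|}{2+|\xi|}\Bigr)^3.
\end{equation}
\end{lem}

\begin{proof}
The number $q=1+\xi+\beta\xi^2/2$ is positive because $\beta>1/2$. By \eqref{TANG},
$$q\,d(\xi)=\phi(q)-(q-1)\xi+(\alpha q+\beta)\frac{\xi^2}{2}\geq\frac{(q-1-w(q)\xi)^2}{2w(q)}\geq0.$$
Next,
\begin{equation}\label{DER}
d'(\xi)=\frac{\xi P(\xi)}{q},\qquad P(\xi)=\frac{\alpha\beta}{2}\xi^2+\Bigl(\alpha-\frac\beta2\Bigr)\xi+\alpha+\beta-1.
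\end{equation}
By \eqref{ID}, $d(0)=d(h)=0$. If $h\neq0$, then $P$ vanishes at the minimum point $h$ and, by Rolle's theorem, between $0$ and $h$. If $h=0$, then $(\alpha,\beta)=(1/3,2/3)$ and both roots are zero. Since $q\leq\beta(2+|\xi|)^2/2$, we obtain for $|\xi|\geq|h|$
$$\operatorname{sgn}(\xi)\,d'(\xi)\geq\frac{\alpha|\xi|(|\xi|-|h|)^2}{(2+|\xi|)^2}.$$
Integrating over the moduli between $(|h|+|\xi|)/2$ and $|\xi|$ gives \eqref{DEFECT}.
\end{proof}

Let $\ow(r)=\inf_{a>1/8}a(r+c(a))$ and $\omega(\ell)=\min(1,\ell^2,e^\ell)$. The second lemma implies \eqref{ORDER}.

\begin{lem}\label{L-COMP}
For all $\ell\in\dR$, we have $\ow(e^\ell)\geq(1+\kappa\omega(\ell))\,w(e^\ell)$.
\end{lem}

\begin{proof}
The relation $c=c(a)$ is equivalent to $a=(2+c)^2/(8c(1+c))$ with $c>0$. By differentiation, the infimum defining $\ow(r)$ is attained at the unique $c$ such that $r=c^3/(2+3c)$, and
$$\ow(r)=\frac{(2+c)^3}{8(2+3c)},\qquad \ow\,'(r)=a.$$
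Put $b=ac>1/2$. When $(\alpha,\beta)$ is replaced by $(a,b)$, the polynomial in \eqref{DER} has zero discriminant, as observed in \cite{BT19}. Hence $\xi-a\xi^2/2<\log q$ for $\xi\neq0$, where $q=1+\xi+b\xi^2/2$. Take $r\neq1$ and $\xi=h(\ell)$. From $r\log q\leq q-1+\phi(r)$, we deduce
$$(ar+b)\xi^2/2>(r-1)\xi-\phi(r)=w(r)\xi^2/2.$$
Thus $\ow(r)>w(r)$ for $r\neq1$, and it remains to examine $r$ near $1$, $0$ and $\infty$. At $r=1$, both functions have value $1$ and slope $1/3$, while $\ow\,''(1)=-8/81>-1/9=w''(1)$. As $r\to0$, we have $\ow(r)-1/2\sim\frac38(2r)^{2/3}$ and $w(r)-1/2=O(r|\log r|)$. As $r\to\infty$, we have $\ow/w\to\infty$.
\end{proof}

\subsection{Exponential supermartingales}

Put $\rho_n=D\|\Delta M_n\|$, $u_n=D^2[M]_n$ and $v_n=D^2\cM_n$. The third lemma reduces the problem to a scalar one. The use of $\cosh\|M_n\|$ is due to Pinelis \cite{Pin}.

\begin{lem}\label{L-RED}
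There are adapted real sequences $(\eta_n)$ and $(\xi_n)$ with
\begin{equation}\label{STRUCT}
|\eta_n|\leq\rho_n,\qquad\dE[\eta_n|\cF_{n-1}]=0,\qquad e^{\xi_n}=\cosh\rho_n+\eta_n\frac{\sinh\rho_n}{\rho_n},
\end{equation}
such that $X_n=\xi_1+\dots+\xi_n$ satisfies $X_n\geq\|M_n\|-\log2$. Moreover, for all $x,V>0$,
\begin{equation}\label{CHEB}
\dP(\exists n:\ \|M_n\|\geq x,\ v_n\leq V)\leq V/x^2.
\end{equation}
\end{lem}

\begin{proof}
The function $t\mapsto\|f+tg\|^2$ is convex, and it becomes concave after subtracting $D^2t^2\|g\|^2$. It is therefore differentiable. Hence the norm has a G\^ateaux derivative $j_f$, of norm one, at each $f\neq0$. With $j_0=0$, concavity gives
$$\|f+g\|^2\leq\|f\|^2+2\|f\|j_f(g)+D^2\|g\|^2.$$
Put $m=\|M_{n-1}\|$ and $s=j_{M_{n-1}}(\Delta M_n)$, so that $|s|\leq\rho_n$ and $\dE[s|\cF_{n-1}]=0$. For $\rho_n>0$,
\begin{equation}\label{SQ}
\|M_n\|^2\leq m^2+2ms+\rho_n^2=\frac{\rho_n+s}{2\rho_n}(m+\rho_n)^2+\frac{\rho_n-s}{2\rho_n}(m-\rho_n)^2.
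\end{equation}
Take $\eta_n=s\tanh m$ and define $\xi_n$ by \eqref{STRUCT}, with $\xi_n=0$ if $\rho_n=0$. Since $t\mapsto\cosh\sqrt t$ is convex and increasing, \eqref{SQ} yields $\cosh\|M_n\|\leq e^{\xi_n}\cosh m$. This proves the first assertion. By \eqref{SQ} and the predictability of $v_n$, the process $(\|M_n\|^2+V-v_n)\ind_{\{v_n\leq V\}}$ is a nonnegative supermartingale. Ville's maximal inequality gives \eqref{CHEB}.
\end{proof}

Note that $|\xi_n|\leq\rho_n$. Define
$$Z_n(\ell)=X_n-\tfrac12\bigl(\alpha(\ell)u_n+\beta(\ell)v_n\bigr).$$
The rest of this appendix uses only \eqref{STRUCT}, which is preserved by a shift at a stopping time $\sigma$. The estimates below therefore also hold for the shifted sequences, conditionally on $\cF_\sigma$ and with $\cF_\sigma$-measurable levels.

The classical method of mixtures, see \cite{DKL}, would consider sums of the processes $e^{Z_n(\ell)}$. We show that their $p$-norm is still a supermartingale for some $p>1$.

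\begin{lem}\label{L-LP}
There is an absolute constant $\epsilon_0\in(0,1/2)$ with the following property. Let $m$ be an integer, $\Lambda=\Lambda(m)$ and $1/p=1-\epsilon_0/\Lambda$. If $J\subset[m,m+1]$ is a finite set of diameter at most $\epsilon_0\Lambda^{-7}$, then
$$\Bigl(\sum_{l\in J}e^{pZ_n(l)}\Bigr)^{1/p}$$
is a supermartingale. In particular, each $e^{Z_n(\ell)}$ is a supermartingale.
\end{lem}

\begin{proof}
Let $I$ be the convex hull of $J$ and $\ell=\min J$. For a probability vector $\pi$ on $J$, put $\bar\beta=\sum\pi_l\beta(l)$. We claim that for all real $\xi$,
\begin{equation}\label{LPPOINT}
e^\xi\Bigl(\sum_{l\in J}\pi_le^{-p\alpha(l)\xi^2/2}\Bigr)^{1/p}\leq1+\xi+\frac{\bar\beta\xi^2}{2}.
\end{equation}
Let $\gamma=\epsilon_1/\Lambda$. By \eqref{EST} and $|\dot h|\leq2$, for $l\in I$,
$$\sqrt{\chi(l)}\,\bigl(|h(\ell)|+\gamma\bigr)\leq1-\kappa/\Lambda+C(\gamma+2|I|).$$
We can thus fix an absolute constant $\epsilon_1>0$ such that, for all small enough $\epsilon_0$, we have $p\chi(l)(|h(\ell)|+\gamma)^2\leq1$ on $I$.

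Suppose first that $|\xi|\leq|h(\ell)|+\gamma$, and let $Q(l)=e^{-p\alpha(l)\xi^2/2}$. By \eqref{ID}, $dQ/d\beta=p\xi^2Q(l)e^{-l}/2$. The logarithmic derivative of $Q(l)e^{-l}$ is $p\xi^2\chi(l)-1\leq0$, so $Q$ is a concave function of $\beta$ on $I$. Jensen's inequality gives $\sum\pi_lQ(l)\leq Q(\bar l)$, where $\beta(\bar l)=\bar\beta$. Then \eqref{LPPOINT} follows from Lemma \ref{L-POINT} at $\bar l$.

Suppose now that $|\xi|>|h(\ell)|+\gamma$. By \eqref{DEFECT} and \eqref{EST}, the function $d$ associated with $\ell$ satisfies $d(\xi)\geq\kappa\Lambda^{-7}\xi^2$, with $\kappa$ independent of $\epsilon_0$. Also $\alpha(\ell)-\alpha(l)\leq C\epsilon_0\Lambda^{-7}$ on $I$. For small $\epsilon_0$, we obtain $e^{\xi-\alpha(l)\xi^2/2}\leq1+\xi+\beta(\ell)\xi^2/2$ for all $l\in I$. This implies \eqref{LPPOINT}, because $\beta(\ell)\leq\bar\beta$.

Let $\Phi(u,v)=(\sum_{l\in J}e^{-p(\alpha(l)u+\beta(l)v)/2})^{1/p}$, which is convex in $v$. Choose the predictable weights $\pi_l$ proportional to $e^{-p(\alpha(l)u_{n-1}+\beta(l)v_n)/2}$. Averaging \eqref{LPPOINT} at $\xi=\pm\rho_n$ with weights $(1\pm\eta_n/\rho_n)/2$ gives
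$$e^{\xi_n}\Phi(u_n,v_n)\leq\Phi(u_{n-1},v_n)\bigl(1+\eta_n+\bar\beta\rho_n^2/2\bigr).$$
The conditional expectation of the right-hand side is
$$\Phi(u_{n-1},v_n)-(v_n-v_{n-1})\,\partial_v\Phi(u_{n-1},v_n),$$
which is at most $\Phi(u_{n-1},v_{n-1})$ by convexity. Hence $e^{X_n}\Phi(u_n,v_n)$ is a supermartingale.
\end{proof}

For large $\ell$, Ville's inequality loses a factor because $Z_n(\ell)$ overshoots the level that it crosses. The last lemma recovers this factor by counting the large increments.

\begin{lem}\label{L-OVER}
Let $P_\ell(s)$ be the probability that $Z_n(l)\geq s$ for some $n$ and some $l\in[\ell,\ell+\ell^{-2}]$. There is an absolute constant $\ell_0$ such that, for $\ell\geq\ell_0$ and $0<s\leq2\ell^3$,
\begin{equation}\label{OVER1}
P_\ell(s)\leq3e^{-2s}+Ce^{-s}\sum_{1\leq k\leq8s/\ell}\frac1{\sqrt k}\exp\Bigl(-\frac{|s-k(\ell-1)|}{6\sqrt k}\Bigr).
\end{equation}
In particular,
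\begin{equation}\label{OVER2}
P_\ell(s)\leq Ce^{-s}/\ell\qquad\text{for }\ell^3\leq s\leq2\ell^3.
\end{equation}
\end{lem}

\begin{proof}
We take $\ell$ large throughout. Put $\varepsilon=\ell^{-2}$, $\ell'=\ell+\varepsilon$, $g(\rho)=\rho-\alpha(\ell')\rho^2/2$ and $T_n=\beta(\ell)v_n/2$. Call an index $i$ large if $\rho_i\geq\ell/4$. Let $\tau_k$ be the $k$th large index, with $\tau_0=0$. Expectations involving $\tau_k$ are restricted to $\{\tau_k<\infty\}$. Define
$$R_n=\sum_{i\leq n,\ i\text{ large}}(g(\rho_i)-\ell)+\sum_{i\leq n,\ i\text{ not large}}\xi_i,$$
and $Y_n=R_n+k\ell-T_n$ for $\tau_k\leq n<\tau_{k+1}$. Since $\alpha$ decreases and $\beta$ increases, $Z_n(l)\leq Y_n$ for all $l\in[\ell,\ell']$.

\smallskip
\emph{Step 1: one increment.} For $0\leq\lambda\leq2$ and $q>0$, we have $q^\lambda\leq1+\lambda(q-1)+(q-1)^2$. Together with \eqref{STRUCT}, this gives $e^{\lambda\xi_n}\leq1+\lambda\eta_n+2\rho_n^2e^{2\rho_n}$. Hence
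$$e^{\lambda\xi_n}\ind_{\{\rho_n<\ell/4\}}\leq1+\lambda\eta_n+2e^{\ell/2}\rho_n^2,$$
the right-hand side being always positive. As $\beta(\ell)\sim e^\ell/(2\ell^2)$, we have $2e^{\ell/2}\leq\varepsilon\beta(\ell)/2$. Consequently,
$$U_n=e^{\lambda R_n-\varepsilon T_n}\ind_{\{n<\tau_1\}}$$
is a supermartingale.

For $1/2\leq\lambda\leq3/2$ and $\rho\geq\ell/4$, we claim that
\begin{equation}\label{BIG}
e^{\lambda(g(\rho)-\ell)}\leq A_\lambda\frac{\beta(\ell)\rho^2}{2},\qquad A_\lambda=\exp\Bigl(-\ell+\frac{C(\lambda-1)^2}{\ell}+\frac C{\ell^2}\Bigr).
\end{equation}
Write $h'=h(\ell')\leq2\ell$ and $\rho=h'(1+\delta)$, so that $\delta\geq-7/8$. By \eqref{ID}, $\beta(\ell)h'^2/2\geq e^{\ell-\varepsilon}$ and
$$g(\rho)=\ell'+(2\ell'-h')\delta-(h'-\ell')\delta^2.$$
Since $2\ell'-h'=2+O(\ell e^{-\ell})$ and $\log(1+\delta)\geq\delta-C\delta^2$,
$$\lambda(g(\rho)-\ell)-2\log(1+\delta)\leq2\varepsilon+\bigl(2|\lambda-1|+\ell^{-1}\bigr)|\delta|-\ell\delta^2/4.$$
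Maximizing in $\delta$ proves \eqref{BIG}.

\smallskip
\emph{Step 2: several large increments.} For $1/2\leq\lambda\leq3/2$, $k\geq1$ and any nonincreasing integrable $f\geq0$ on $[0,\infty)$,
\begin{equation}\label{GAMMA}
\dE\bigl[e^{\lambda R_{\tau_k}-\varepsilon T_{\tau_k}}f(T_{\tau_k})\bigr]\leq A_\lambda^k\int_0^\infty f(t)\frac{t^{k-1}}{(k-1)!}\,dt.
\end{equation}
Indeed, let $F(t)=\int_t^\infty f$. For $k=1$, by \eqref{BIG} and the predictability of $T_n$, the left-hand side is at most
$$A_\lambda\sum_{n\geq1}\dE\bigl[U_{n-1}(T_n-T_{n-1})f(T_n)\bigr]\leq A_\lambda\sum_{n\geq1}\dE\bigl[U_{n-1}\bigl(F(T_{n-1})-F(T_n)\bigr)\bigr].$$
Since $\dE[U_{n-1}F(T_n)]\geq\dE[U_nF(T_n)]$, the last sum is at most $F(0)$. The general case follows by induction, conditioning on $\cF_{\tau_{k-1}}$ and replacing $f$ by $F$.

\smallskip
\emph{Step 3: smoothing.} For integers $j\geq0$ and real $y$, let
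$$H_j(y)=e^y\psi_j(y),\qquad\psi_j(y)=\frac1{\sqrt{j+1}}\exp\Bigl(-\frac{|y+j(\ell-1)|}{4\sqrt{j+1}}\Bigr).$$
We claim that
\begin{equation}\label{SMOOTH}
\dE[H_j(y+Y_{\tau_k})]\leq CH_{j+k}(y)\qquad\text{if }1\leq k\leq16\ell\min(\ell,j+1).
\end{equation}
Put $N=j+1$ and $\theta=1/(4\sqrt N)$. For all real $y'$ and $R$,
$$H_j(y'+R)\leq H_j(y')\bigl(e^{(1+\theta)R}+e^{(1-\theta)R}\bigr).$$
Apply \eqref{GAMMA} with $\lambda=1\pm\theta$ and the nonincreasing function $f(t)=e^{\varepsilon t}H_j(y+k\ell-t)$. The restriction on $k$ ensures that $A_\lambda^k\leq Ce^{-k\ell}$. Writing $\gamma_k(t)=t^{k-1}e^{-t}/(k-1)!$, we get
\begin{equation}\label{CONV}
\dE[H_j(y+Y_{\tau_k})]\leq Ce^y\int_0^\infty\psi_j(y+k\ell-t)\,e^{\varepsilon t}\gamma_k(t)\,dt.
\end{equation}
Stirling's formula and $\log q\leq2(\sqrt q-1)$ give
$$\gamma_k(t)\leq Ck^{-1/2}e^{-(\sqrt t-\sqrt{k-1})^2}\leq Ck^{-1/2}e^{-|t-k|/(2\sqrt k)}.$$
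Moreover, $\varepsilon t\leq16+|t-k|/(8\sqrt k)$. Put $t'=t-k$ and $\Delta=y+(j+k)(\ell-1)$. Using $|\Delta|\leq|\Delta-t'|+|t'|$, we bound the integrand in \eqref{CONV} by
$$\frac{C}{\sqrt{Nk}}\exp\Bigl(-\frac{|\Delta|}{4\sqrt{N+k}}\Bigr)\exp\Bigl(-\frac{|\Delta-t'|}{4}\Bigl(\frac1{\sqrt N}-\frac1{\sqrt{N+k}}\Bigr)-\frac{|t'|}{8\sqrt k}\Bigr).$$
The integral of the last exponential is at most $C\sqrt{\min(N,k)}$, as one sees from its first term if $k\geq N$ and from its second term otherwise. This proves \eqref{SMOOTH}.

Now let $1\leq k\leq16\ell^2$ and $j=\min(k,\lfloor\ell\rfloor)$. Apply \eqref{SMOOTH} with the pair $(0,j)$, conditionally on $\cF_{\tau_{k-j}}$. If $k>j$, apply it again with the pair $(j,k-j)$. We obtain
\begin{equation}\label{TWO}
\dE[H_0(Y_{\tau_k}-s)]\leq CH_k(-s).
\end{equation}

\emph{Step 4: conclusion.} Use the supermartingale $U$ with $\lambda=2$, shifted at $\tau_k$. The probability that $Y_n\geq s$ for some $n\in[\tau_k,\tau_{k+1})$ is at most
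$$\pi_k=\dE\bigl[\min\bigl(1,e^{2(Y_{\tau_k}-s)}\bigr)\bigr].$$
We have $\pi_0=e^{-2s}$. Since $\min(1,e^{2y})\leq H_0(y)$, \eqref{TWO} gives $\pi_k\leq CH_k(-s)$ for $1\leq k\leq8s/\ell$. For larger $k$, we use \eqref{GAMMA} with $\lambda=1/2$ and $f(t)=e^{-(1/2-\varepsilon)t}$:
$$\pi_k\leq\dE\bigl[e^{Y_{\tau_k}/2}\bigr]\leq\Bigl(\frac{A_{1/2}e^{\ell/2}}{1/2-\varepsilon}\Bigr)^k\leq e^{-k\ell/4}.$$
These terms add up to at most $2e^{-2s}$, which proves \eqref{OVER1}.

Finally, let $\ell^3\leq s\leq2\ell^3$. In the sum in \eqref{OVER1}, the terms with $k\leq\ell^2/2$ contribute at most $\ell^2e^{-\kappa\ell^2}$. Each other term is at most $C\ell^{-1}\exp(-\kappa|k-s/(\ell-1)|)$. This gives \eqref{OVER2}.
\end{proof}

\section{Proofs of the main results}

\subsection{Upper bounds}

Put $L=z^2/2$ and multiply the martingale by $x/(D^2y)$. For any $F$ homogeneous of degree one, the conditions $\|M_n\|\geq x$ and $F([M]_n,\cM_n)\leq y$ become
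$$\|M_n\|\geq2L\qquad\text{and}\qquad F(u_n,v_n)\leq2L.$$
By Lemma \ref{L-RED}, the first one implies $X_n\geq2L-\log2$.

\medskip
\noindent{\bf Proof of Theorem \ref{T-EXP}.}
On the event in \eqref{FIX}, we have $Z_n(\ell)\geq L-\log2$ for some $n$. Lemma \ref{L-LP} and Ville's inequality give \eqref{FIX}.

The substitution $s/(1-s)=e^t$ in \eqref{DEFW} gives
$$\frac1{w(e^\ell)}=\int_{\dR}\frac{2e^t\,dt}{(1+e^{\ell+t})(1+e^t)^2}.$$
The integrand is log-concave in $(\ell,t)$, and marginals of log-concave functions are log-concave \cite{Pre}. Thus $\ell\mapsto\log w(e^\ell)$ is convex. Its slope is $q=\alpha(\ell)e^\ell/w(e^\ell)\in(0,1)$. Hoeffding's lemma for a Bernoulli variable yields, for all real $\delta$,
$$\alpha(\ell)e^{\ell+\delta}+\beta(\ell)=w(e^\ell)(qe^\delta+1-q)\leq w(e^\ell)e^{q\delta+\delta^2/8}\leq w(e^{\ell+\delta})e^{\delta^2/8}.$$
Cover $[-K,K]$ by $\lceil Kz/\sqrt8\rceil$ intervals of radius $\sqrt8/z$. Apply \eqref{FIX} at each centre, with $ye^{1/z^2}$ in place of $y$. Since $z^2e^{-1/z^2}\geq z^2-1$, the union bound gives \eqref{RANGE}. \qed

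\medskip
The next two proofs use a common grid of weights. By enlarging $C$, we may assume that $L$ is large. Let $m_0=-\lceil\log L\rceil$. For integers $m_0\leq m\leq2L$, put
$$N_m=\bigl\lceil\sqrt{L/\Lambda(m)}\,\bigr\rceil,\qquad G_m=\{m+i/N_m:\ 0\leq i<N_m\},\qquad G=\bigcup_mG_m.$$
As $\Lambda(m)\leq3L$, we have $N_m\leq C\sqrt{L/\Lambda(m)}$ and $|G|\leq CL$.

Suppose that $\|M_n\|\geq2L$ and $W(u_n,v_n)\leq2L$. Then $u_n$ and $v_n$ are almost surely positive, and we set $\hat\ell=\log(u_n/v_n)$. If $\hat\ell>2L$, then $v_n\leq2L/w(e^{2L})\leq CL^2e^{-2L}$. By \eqref{CHEB}, the probability that this happens for some $n$ is at most $Ce^{-2L}$, so we may discard this case.

If $m_0\leq\hat\ell\leq2L$, let $\ell$ be the largest point of $G$ not exceeding $\hat\ell$. If $\hat\ell<m_0$, let $\ell=m_0$. In both cases,
\begin{equation}\label{COVER}
\alpha(\ell)u_n+\beta(\ell)v_n\leq W(u_n,v_n)+C.
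\end{equation}
Indeed, by \eqref{TANG} and \eqref{ID}, the left-hand side exceeds $W(u_n,v_n)$ by
$$2v_n\int_{\hat\ell}^{\ell}\chi(l)\bigl(e^l-e^{\hat\ell}\bigr)\,dl.$$
In the first case, with $\ell\in G_m$, this is at most $CL/(\Lambda(m)N_m^2)\leq C$, by \eqref{EST} and $v_n\leq2L/w(e^{\hat\ell})$. In the second case, it is at most $Ce^{m_0}v_n\leq C$.

\medskip
\noindent{\bf Proof of Theorem \ref{T-INF}.}
On the event in \eqref{INF}, Lemma \ref{L-COMP} gives $W(u_n,v_n)\leq2L-\kappa L\omega(\hat\ell)$. The grid point chosen above satisfies $\omega(\ell)\leq C\omega(\hat\ell)+C/L$. Hence \eqref{COVER} implies $Z_n(\ell)\geq L+\kappa L\omega(\ell)-C$. By Ville's inequality, the probability is at most
$$Ce^{-2L}+Ce^{-L}\sum_{\ell\in G}e^{-\kappa L\omega(\ell)}.$$
In this sum, the sets $G_m$ with $m\leq-2$ contribute at most $C\sum_m\sqrt{Le^m}\exp(-\kappa Le^m)\leq C$. The sets $G_{-1}$ and $G_0$ contribute at most $C\sum_{i\geq0}e^{-\kappa i^2}$. The other sets contribute at most $CLe^{-\kappa L}$. The sum is therefore bounded. \qed

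\medskip
\noindent{\bf Proof of Theorem \ref{T-MAIN}, upper bound.}
By \eqref{COVER}, it suffices to show that $\sum_mQ_m\leq Ce^{-L}\sqrt{L/\log L}$, where
$$Q_m=\dP\bigl(\exists n,\ \exists\ell\in G_m:\ Z_n(\ell)\geq L'\bigr)$$
and $L'=L-C_0$ for an absolute constant $C_0$.

Write $\Lambda=\Lambda(m)$ and split $G_m$ into at most $C\Lambda^7$ sets $J$ as in Lemma \ref{L-LP}. Since $1-1/p=\epsilon_0/\Lambda$ and $\Lambda^{1/\Lambda}$ is bounded, H\"older's inequality gives
\begin{equation}\label{COUNT}
\sum_J|J|^{1/p}\leq CN_m^{1/p}\leq C\sqrt{\frac L\Lambda}\,L^{-\epsilon_0/(2\Lambda)}\leq C\sqrt{\frac L\Lambda}\,\min\Bigl(1,\frac\Lambda{\log L}\Bigr).
\end{equation}
We distinguish three ranges of $m$.

\smallskip
\emph{First range: $m<\ell_0$.} Lemma \ref{L-LP} and Ville's inequality give $Q_m\leq e^{-L'}\sum_J|J|^{1/p}$. In this range, $\Lambda(m)$ is comparable to $e^{|m|}$. By \eqref{COUNT}, the total contribution is at most
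$$Ce^{-L}\sqrt L\sum_{i\geq0}e^{-i/2}\min\Bigl(1,\frac{e^i}{\log L}\Bigr)\leq Ce^{-L}\sqrt{\frac L{\log L}}.$$

\emph{Second range: $m\geq\ell_0$ and $(m+1)^3\leq L'$.} Fix $J$ and put $\ell=\min J$, so that $J\subset[\ell,\ell+\ell^{-2}]$. Let $Z_n^*=\max_{l\in J}Z_n(l)$, and let $\sigma$ be the first $n\geq0$ with $Z_n^*\geq L'-2\ell^3$. The increments of $Z_n(l)$ are at most $1/(2\alpha(l))\leq C\ell\leq\ell^3$, after enlarging $\ell_0$ if necessary. Hence $L'-Z_\sigma^*\in[\ell^3,2\ell^3]$ on $\{\sigma<\infty\}$. We apply \eqref{OVER2} after time $\sigma$, and then Lemma \ref{L-LP} with optional stopping:
$$\dP(\exists n:\ Z_n^*\geq L')\leq\frac{Ce^{-L'}}{\ell}\,\dE\bigl[e^{Z_\sigma^*}\ind_{\{\sigma<\infty\}}\bigr]\leq\frac{Ce^{-L}}{m}|J|^{1/p}.$$
By \eqref{COUNT}, the total contribution is at most
$$Ce^{-L}\sqrt L\sum_{m\geq1}m^{-3/2}\min\Bigl(1,\frac m{\log L}\Bigr)\leq Ce^{-L}\sqrt{\frac L{\log L}}.$$

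\emph{Third range: $(m+1)^3>L'$.} Every $\ell\in G_m$ now satisfies $L'\leq2\ell^3$. Summing \eqref{OVER1} with $s=L'$, we bound the total contribution by
$$CLe^{-2L}+Ce^{-L}\sum_{1\leq k\leq CL^{2/3}}\frac1{\sqrt k}\sum_{\ell\in G}\exp\Bigl(-\frac{\sqrt k}{6}\Bigl|\ell-1-\frac{L'}k\Bigr|\Bigr).$$
The inner sum is bounded. Indeed, the grid points above $L'/(2k)$ are at least $\kappa/\sqrt k$ apart, and the others contribute at most $CL\exp(-\kappa L^{2/3})$. This range thus contributes at most $CL^{1/3}e^{-L}$, and \eqref{UP} follows. \qed

\subsection{Lower bounds}

Our examples come from a Poisson process $(N_t)$ of rate one, with arrival times $\Gamma_1<\Gamma_2<\cdots$. For a bounded predictable process $\zeta$, let
$$\mathcal M_t=\int_0^t\zeta_s\,(dN_s-ds),\qquad u(t)=\int_0^t\zeta_s^2\,dN_s,\qquad v(t)=\int_0^t\zeta_s^2\,ds.$$
Fix $T$ and consider the discrete martingale $M_j=\mathcal M_{jT/n}$. Then $M_n=\mathcal M_T$. As $n\to\infty$, we have $[M]_n\to u(T)$ almost surely, because the paths are Lipschitz apart from finitely many jumps. Also $\cM_n\to v(T)$ in $L^2$, because the difference is a sum of $n$ martingale differences of size $O(1/n)$. By the portmanteau theorem, lower bounds for open conditions on $(\mathcal M_T,u(T),v(T))$ pass to discrete martingales, with an arbitrarily small loss.

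\medskip
\noindent{\bf Proof of Theorem \ref{T-MIN}.}
If $F\geq W$, we use \eqref{UP}. For the converse, fix $r>0$ with $r\neq1$. Take $\zeta=\operatorname{sgn}(r-1)$ and $T=k/r$, where $k$ is a large integer. On $\{N_T=k\}$, we have $\mathcal M_T=|r-1|T$ and $F(u(T),v(T))=TF(r,1)$. By scaling and Stirling's formula, for small $\varepsilon>0$,
$$\Pi_F\Bigl(\frac{(|r-1|-\varepsilon)\sqrt T}{\sqrt{F(r,1)+\varepsilon}}\Bigr)\geq\dP(N_T=k)=\exp\bigl(-T\phi(r)+O(\log k)\bigr).$$
The assumption on $\Pi_F$ forces $2\phi(r)(F(r,1)+\varepsilon)\geq(|r-1|-\varepsilon)^2$. Hence $F(r,1)\geq w(r)$. The cases $r=0$ and $r=1$ follow by continuity. \qed

\begin{rem}
The same argument with $\zeta=-1$ and the event $\{N_T=0\}$ shows that the worst-case probability in \eqref{INF} is at least $e^{-z^2/2}$, since $\ow(0)=1/2$. Theorem \ref{T-INF} is therefore also sharp up to its constant.
\end{rem}

\noindent{\bf Proof of Theorem \ref{T-MAIN}, lower bound.}
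Let $L$ be large, $H=\log L$ and $K=\lfloor L/(8H)\rfloor$. For each integer $k\in[K,2K]$, we shall reach the level $2L-O(1)$ by $k$ early jumps of size close to $2L/k$. A single martingale will serve for all these $k$, because it estimates $k$ from the past arrival times.

\smallskip
\emph{Step 1: the martingale.} Let $\operatorname{pr}$ be the projection of $\dR$ onto $[H,20H]$, and put $\hat\nu_i=\operatorname{pr}(2\log(i/\Gamma_i)-2)$. Starting from $i_1=1$ and $m_1=\hat\nu_1$, define
$$d_j=\max\Bigl(1,\Bigl\lfloor\min\Bigl(i_j,\ \frac L{\hat\nu_{i_j}}-\frac{i_j}2\Bigr)\Bigr\rfloor\Bigr),\qquad i_{j+1}=i_j+d_j,\qquad m_{j+1}=i_{j+1}\hat\nu_{i_j}.$$
Set $\zeta_t=\operatorname{pr}(2\log(1/t)-2)$ on $(0,\Gamma_1]$, and
$$\zeta_t=\operatorname{pr}\bigl((m_{j+1}-m_j)/d_j\bigr)\qquad\text{on }(\Gamma_{i_j},\Gamma_{i_{j+1}}].$$
This process is bounded and predictable, and it does not depend on $k$.

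\smallskip
\emph{Step 2: disjoint favourable events.} Fix $k\in[K,2K]$. Put $\nu=2L/k\in[8H,17H]$ and $\gamma=e^{-1-\nu/2}$, so that $k\gamma\leq L^{-3}$. Define the errors $e_i$ by
\begin{equation}\label{ERR}
2\log(i/\Gamma_i)-2=\nu+e_i/i,\qquad\text{that is,}\qquad\Gamma_i=\gamma i\exp\bigl(-e_i/(2i)\bigr).
\end{equation}
The events $A_k=\{N_1=k,\ 0\leq e_k\leq2\}$ are disjoint. Given $N_1=k$, the arrival times are uniform order statistics. Therefore
\begin{equation}\label{PAK}
\dP(A_k)=e^{-1}(1-e^{-1})\frac{(k\gamma)^k}{k!}\geq\frac{\kappa e^{-L}}{\sqrt k}.
\end{equation}
By R\'enyi's representation of order statistics, the variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$, $j<k$, are independent standard exponentials conditionally on $A_k$. For $i<k$, put $n_i=\min(i,k-i)$ and $\Sigma_i=\sum_{j=i}^{k-1}(E_j-1)/j$. On $A_k$,
$$e_i=2i\Sigma_i+O(1),\qquad \dE[\Sigma_i^2\,|\,A_k]\leq2\Bigl(\frac1i-\frac1k\Bigr)\leq\frac{2n_i}{i^2}.$$
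Here and below, the implied constants are absolute.

For $q\geq0$, the set $I_q=\{i<k:\ 2^q\leq n_i<2^{q+1}\}$ is a union of two intervals of integers, on each of which $i$ varies by a factor at most $2$. For nonempty $I_q$, let $V_q=\max_{i\in I_q}e_i^2/n_i$. Doob's inequality in reversed time gives $\dE[V_q|A_k]\leq C$. At most $CH$ of the sets $I_q$ are nonempty. By Markov's inequality, there is an event $B_k\subset A_k$ with $\dP(B_k)\geq\dP(A_k)/2$ on which
\begin{equation}\label{GOOD}
\sum_qV_q\leq CH\qquad\text{and}\qquad\sum_q2^{-q}V_q\leq C.
\end{equation}

\emph{Step 3: the jump sizes on $B_k$.} The second bound in \eqref{GOOD} gives $|e_i|\leq Cn_i$ for $i<k$. For large $L$, it follows that $\hat\nu_i=\nu+e_i/i$ and
$$\Bigl|\frac{2L}{\hat\nu_i}-k\Bigr|\leq\frac{Ckn_i}{iH}\leq\frac{k-i}2.$$
Consequently, as long as $i_j<k$, we have $n_{i_j}/8\leq d_j\leq n_{i_j}$. We also have $d_j\leq3(k-i_j)/4$ unless $i_j=k-1$. Hence there is $J$ with $i_{J-1}=k-1$ and $i_J=k$. Moreover, consecutive terms of $d_1,\dots,d_{J-1}$ are comparable, and each $I_q$ contains a bounded number of the $i_j$. By \eqref{GOOD},
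\begin{equation}\label{ENERGY}
|e_{i_j}|\leq Cd_j\quad(j<J),\qquad\sum_{j<J}\frac{e_{i_j}^2+e_{i_{j+1}}^2}{d_j}\leq CH.
\end{equation}
Put $f_j=m_j-i_j\nu$ and $\delta_j=(f_{j+1}-f_j)/d_j$. Then $f_1=e_1$ and $f_{j+1}=(i_{j+1}/i_j)e_{i_j}$, where $i_{j+1}\leq2i_j$. Since $d_1=d_{J-1}=1$, \eqref{ENERGY} yields
\begin{equation}\label{DELTA}
|f_1|+|f_J|\leq C,\qquad\max_{j<J}|\delta_j|\leq C,\qquad\sum_{j<J}d_j\delta_j^2\leq CH.
\end{equation}
In particular, the projection does not alter any of the first $k$ jumps. The first jump equals $\nu+f_1$, and the $d_j$ jumps of the $j$th block equal $\nu+\delta_j$.

\smallskip
\emph{Step 4: the variations on $B_k$.} The first $k$ jumps add up to $k\nu+f_J$, and $\Gamma_k\leq L^{-3}$. Hence $\mathcal M_{\Gamma_k}=2L+O(1)$. By \eqref{DELTA},
$$u(\Gamma_k)=k\nu^2+2\nu f_J+f_1^2+\sum_{j<J}d_j\delta_j^2=k\nu^2+O(H).$$
Next, \eqref{ERR} gives $\Gamma_i=\gamma(i+O(|e_i|))$ for $i\leq k$. Therefore
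\begin{align*}
\frac{v(\Gamma_k)}\gamma&=\frac{\nu^2\Gamma_k+O(H^2\Gamma_1)}\gamma+\sum_{j<J}(2\nu\delta_j+\delta_j^2)\frac{\Gamma_{i_{j+1}}-\Gamma_{i_j}}\gamma\\
&=k\nu^2+O(H^2)+2\nu(f_J-f_1)+\sum_{j<J}d_j\delta_j^2+O\Bigl(H\sum_{j<J}|\delta_j|\bigl(|e_{i_j}|+|e_{i_{j+1}}|\bigr)\Bigr).
\end{align*}
The last sum is $O(H)$ by the Cauchy-Schwarz inequality, \eqref{ENERGY} and \eqref{DELTA}. Thus $v(\Gamma_k)=\gamma(k\nu^2+O(H^2))$, and $\hat\ell=\log(u(\Gamma_k)/v(\Gamma_k))$ satisfies $2\hat\ell-2=\nu+O(1/k)$. As $h(\hat\ell)\geq2\hat\ell-2$,
$$W\bigl(u(\Gamma_k),v(\Gamma_k)\bigr)=\frac{u(\Gamma_k)-v(\Gamma_k)}{h(\hat\ell)}\leq\frac{k\nu^2+O(H)}{\nu+O(1/k)}=2L+O(1).$$

\emph{Step 5: conclusion.} For a large absolute constant $C_1$, stop $\mathcal M$ at the first arrival time at which
$$\mathcal M>2L-C_1\qquad\text{and}\qquad W(u,v)<2L+C_1.$$
On each $B_k$, this occurs before time $1$. By \eqref{PAK}, the stopped martingale satisfies both strict inequalities at time $1$ with probability at least
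$$\sum_{k=K}^{2K}\dP(B_k)\geq\kappa\sqrt K\,e^{-L}\geq\kappa\sqrt{\frac L{\log L}}\,e^{-L}.$$
After discretization, the same bound holds for a discrete martingale, with a smaller $\kappa$. Given a large $z$, choose $L$ such that $(2L-C_1)^2/(2L+C_1)=z^2$. Then $L=z^2/2+O(1)$, and rescaling gives \eqref{LOW}. The remaining bounded range of $z\geq2$ follows by monotonicity, after decreasing $\kappa$. \qed

\end{document}
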